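# ReSeed: Certified Online Unlearning for Unstable, Noise-Free Training via Shadowing

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-based unlearning removes a sample by propagating its influence through the logged training steps. Existing certificates compare the result with retraining from the same initialization, so they need non-expansive dynamics or noise that is exponential in the training time. We show that exponentially growing influence can instead be attributed to a small change of the random initialization. Our method, RESEED, applies to any smooth optimizer and adds no noise during training. Its guarantees depend on a condition number $\kappa$ of the logged run, which can stay bounded while influence explodes. We prove $(\varepsilon,\delta)$-certified unlearning with noise that is polynomial in $\kappa$ and quadratic in the size of the deletion. Alternatively, replaying a window of recent steps makes the noise exponentially small in the window length. For small-step SGD on generic non-convex landscapes, we bound $\kappa$ independently of the training time, with high probability. A converse shows that, near every Hessian sequence with large $\kappa$, there is a problem that no trajectory-based method can certify.

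## 1. Introduction

Harmful data is often detected while a model is still being trained. LMCleaner (Xu et al., 2026) removes such data online. It propagates the offending update through a short window of logged steps, subtracts the result, and masks the remainder with noise. The training procedure itself is unchanged.

The certificate of LMCleaner assumes that every mini-batch loss is strongly convex, and its authors list saddle points and flat regions as an open direction. Other certificates for unmodified non-convex SGD need noise that grows like $(1+\eta L)^T$ after $T$ steps (Qiao et al., 2025; Mu & Klabjan, 2025a;b). This leaves a basic question: *which property of a training run makes influence propagation certifiable?*

There are three obstacles. 1) Negative curvature and large steps amplify influence exponentially, so the counterfactual run leaves the region that the log describes. 2) Training injects no noise that could hide this divergence. 3) Without contraction, there is no evident reason why a finite window should suffice.

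All three arise from comparing two runs with the *same* initialization, although certification only compares distributions. We pair the logged run with a retraining run from a slightly different initialization, chosen so that the two stay close throughout. The main work is to prove that this change of initialization nearly preserves probability, even though it can depend on the initialization with exponential sensitivity.

Our contributions are as follows:

- **Certification without contraction.** We certify a least-squares form of influence propagation for any smooth optimizer, with bounds polynomial in a condition number $\kappa$ of the run (Theorems 5.1 and 5.2).
- **Truncation without contraction.** The truncation residual decays exponentially in the window length at a rate set by $\kappa$. For generic landscapes this gives windows of $\tilde O(1/\eta)$ steps (Theorem 5.4).
- **A converse.** The dependence on $\kappa$ is necessary up to polynomial factors, in the sense of Theorem 5.5.

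## 2. Related Work

Certified unlearning began with Newton updates for convex models (Guo et al., 2020). These support about $n/p^{1/4}$ deletions from $n$ samples in dimension $p$ (Sekhari et al., 2021). HFR (Qiao et al., 2025) and LMCleaner use the SGD influence recursion of Hara et al. (2019), and Rewind-to-Delete (Mu & Klabjan, 2025a;b) replays the last steps. All three bound the distance between runs with a common initialization. Other non-convex methods inject noise at every step of training or fine-tuning (Chien et al., 2024; Koloskova et al., 2025; Dolgova & Stich, 2026). Hyland & Tople (2019) observed empirically that changing the seed can affect a model more than changing one sample.

Our tools come from shadowing theory (Bowen, 1975). Chow & Palmer (1992) control finite-time shadowing through a right inverse of the linearized dynamics, and Orvieto & Lucchi (2019) use shadowing to relate optimizers to their continuous limits. Our correction is the least-squares shadowing direction of Wang et al. (2014). Shadowing is known to distort measures along unstable directions (Ruelle, 1997; Ni, 2021), and Ni (2025) handles instability using noise in the dynamics. Change-of-variables arguments also underlie objective perturbation (Chaudhuri et al., 2011; Watkins & Arora, 2026). To our knowledge, the finite-perturbation likelihood-ratio bound for the shadowing map, and the resulting certificate, are new.

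## 3. Preliminaries and Problem Definition

### 3.1. Preliminaries

Training runs $\theta_{t+1}=F_t(\theta_t)$ in $\mathbb R^p$ for $0\le t<\tau$. For SGD, $F_t(\theta)=\theta-\eta\nabla L_t(\theta)$, where $L_t$ is the loss of mini-batch $S_t$. The state may also include momentum buffers.

The initialization is $\theta_0=\bar\theta+a$. The secret *seed* $a$ has law $\pi=\mathcal N(0,s^2I_E)$ on a $k$-dimensional subspace $E$, usually $E=\mathbb R^p$. We condition on all other randomness, such as the batch order, which is independent of $a$.

Let $F'_t$ be the update without the forget set $U$, and put $f_t=F_t-F'_t$. This covers both removing samples and skipping batches. Retraining runs $\theta'_{t+1}=F'_t(\theta'_t)$ from a seed with law $\pi$.

### 3.2. Certified Unlearning

**Definition 3.1** (Guo et al., 2020). Let $\tilde\theta'=\theta'_\tau+\mathcal N(0,\sigma^2I)$ be the released retrained model. An output $\tilde\theta$ is *$(\varepsilon,\delta)$-certified* if $\Pr[\tilde\theta\in W]\le e^\varepsilon\Pr[\tilde\theta'\in W]+\delta$ for all measurable $W$, and the same holds with $\tilde\theta$ and $\tilde\theta'$ exchanged.

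We take $\varepsilon,\delta\in(0,1]$ and write $\chi=\sqrt{2\log(5/\delta)}$.

### 3.3. Problem Definition

Requests arrive during training, on a schedule independent of the seed. At step $\tau$ we must release a model certified for the set $U$ of all samples requested so far, with small $\sigma$.

Let $\|X\|_{(2k)}$ be the sum of the $2k$ largest singular values of $X$. For a map $\phi$ and $j\ge1$, write $[D^j\phi]\le b$ if two bounds hold everywhere. First, $D^j\phi$ has operator norm at most $b$. Second, every matrix obtained by contracting all but two of its $j+1$ indices with unit vectors has $\|\cdot\|_{(2k)}\le db$.

**Assumption 3.2** (Smoothness). The maps $F_t,F'_t$ are $C^3$. There are public constants $h\ge1/\tau$, $\rho\ge1/s$, $d\ge1$ and $\Delta\ge\sum_t\Delta_t$ such that
$$\|DF_t-I\|\le h,\qquad [D^2F_t]\le h\rho,\qquad [D^3F_t]\le h\rho^2,$$
the same bounds hold for $F'_t$, and
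$$\|f_t\|\le\Delta_t,\qquad [D^jf_t]\le\rho^j\Delta_t\quad(j=1,2,3).$$

For SGD with $L$-smooth losses, batch size $B$ and gradient bound $G$, one takes $h=\eta L$ and $\Delta_t=\eta G|S_t\cap U|/B$. Given the operator-norm bounds, $d=\min\{p,2k\}$ is always valid. If the matrices obey the same bounds in Frobenius norm, then $d=\sqrt p$ is valid. No convexity is assumed.

## 4. Design of RESEED

### 4.1. Influence Propagation with a Free Seed

Let $P_t=DF_t(\theta_t)$ and $v_t=f_t(\theta_t)$. Influence propagation solves
$$\mu_{t+1}=P_t\mu_t+v_t \tag{1}$$
from $\mu_0=0$.

**Key Insight.** Certification does not require $\mu_0=0$. Suppose $p=1$, $P_t=2$, and there is one impulse $v$ at step $t_0$. The usual solution grows to $2^{\tau-t_0-1}v$. Another solution starts from $\mu_0=-2^{-t_0-1}v$, never exceeds $|v|/2$, and vanishes after step $t_0$. The whole effect of the sample is reproduced by a tiny change of seed.

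RESEED therefore uses
$$\mu=\arg\min\Big\{\textstyle\sum_{t=0}^\tau\|\mu_t\|^2:\ \mu_0\in E,\ \mu\text{ satisfies (1)}\Big\} \tag{2}$$
and sets $\hat\theta=\theta_\tau-\mu_\tau$. For $k=0$ this is ordinary influence propagation.

### 4.2. The Condition Number of a Run

Define $\mathcal L:E\times(\mathbb R^p)^\tau\to(\mathbb R^p)^\tau$ by $(\mathcal Lw)_t=w_{t+1}-P_tw_t$. This map is always onto. Let $\mathcal G=\mathcal L^\top(\mathcal L\mathcal L^\top)^{-1}$, so that $\mu=\mathcal Gv$.

**Definition 4.1.** The *condition number* of the run is $\kappa(\theta)=h\|\mathcal G\|$.

It is computed from the logged run alone. To interpret it, take $E=\mathbb R^p$ and set $y_{-1}=y_\tau=0$. Then
$$\|\mathcal G\|^{-2}=\min_{y\ne0}\frac{\sum_{t=0}^\tau\|y_{t-1}-P_t^\top y_t\|^2}{\sum_t\|y_t\|^2}. \tag{3}$$
The recursion $y_{t-1}=P_t^\top y_t$ is backpropagation through training. So $\kappa(\theta)$ is large when an approximately backpropagated gradient is small at both ends and large in between. Steady explosion and steady decay are both harmless.

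### 4.3. Truncation Mechanism

Fix a window $K\ge1/h$ and a public bound $\kappa\ge\max\{1,h\}$. There are two modes.

**Propagation.** If $K=\tau$, solve (2). If $K<\tau$, solve it on steps $\tau-K,\dots,\tau$ only, with $\mu_{\tau-K}\in\mathbb R^p$ free. Conjugate gradients does this with $2K$ Jacobian-vector products per iteration. The solution is linear in the impulses. For SGD, one can therefore precompute a vector per sample, as in HFR, and delete by vector addition.

**Replay.** At each request, rerun the last $K$ steps without the requested samples, as in Rewind-to-Delete, and continue from there. In this mode $F_t$ and $\theta_t$ refer to the run after all replays, so $f_t=0$ for $t\ge\tau-K$.

With an absolute constant $C$, the distance that the release noise must mask is
$$\Delta_{\rm cert}(K)=\begin{cases}C\rho\kappa^4\Delta^2+C\kappa^2\Delta\, e^{-hK/(16\kappa)}\,\mathbf 1[K<\tau]&\text{(propagation)},\\ C\kappa\Delta\, e^{-hK/(16\kappa)}&\text{(replay)}.\end{cases} \tag{4}$$

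**Algorithm 1** RESEED

**Require:** training log, forget set $U$, window $K$, public bounds, $(\varepsilon,\delta)$

1. **Phase 1: Remove influence.** In propagation mode, compute $\mu$ and set $\hat\theta\leftarrow\theta_\tau-\mu_\tau$. In replay mode, replay the window and set $\hat\theta\leftarrow\theta_\tau$.
2. **Phase 2: Calibrate.** Set $\sigma\leftarrow2\chi\Delta_{\rm cert}(K)/\varepsilon$.
3. **Phase 3: Release.** Return $\tilde\theta=\hat\theta+\mathcal N(0,\sigma^2I)$. Training continues from $\theta_\tau$ without $U$.

## 5. Theoretical Analysis

Proofs are in Appendices A–C.

### 5.1. Approximation Error Bound

**Theorem 5.1** (Re-seeding). *There is an absolute constant $C$ for which the following holds. Suppose that Assumption 3.2 holds and*
$$C\chi\big(\sqrt d+k^{1/4}+\chi\big)\,\rho\kappa^3\Delta\le\varepsilon. \tag{5}$$
*Then there are a set $A$ of seeds with $\pi(\{\kappa(\theta)\le\kappa\}\setminus A)\le3\delta/5$ and an injective map $\mathcal T:A\to E$ such that:*

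1. *$e^{-\varepsilon/2}\pi(A')\le\pi(\mathcal TA')\le e^{\varepsilon/2}\pi(A')$ for all measurable $A'\subseteq A$;*
2. *$\|\hat\theta(a)-\theta'_\tau(\mathcal Ta)\|\le\Delta_{\rm cert}(K)$ for all $a\in A$.*

Neither $\tau$ nor the norm of any product $P_t\cdots P_{t'}$ enters (4) or (5), except through $\kappa$ and $\Delta$.

### 5.2. Certified Unlearning

**Theorem 5.2** (Certified unlearning). *Under the hypotheses of Theorem 5.1, every measurable $W$ satisfies*
$$\Pr[\tilde\theta\in W,\ \kappa(\theta)\le\kappa]\le e^\varepsilon\Pr[\tilde\theta'\in W]+\delta, \tag{6}$$
$$\Pr[\tilde\theta'\in W,\ \kappa(\theta')\le\kappa]\le e^\varepsilon\Pr[\tilde\theta\in W]+\delta. \tag{7}$$
*Hence, if each run has condition number at most $\kappa$ with probability at least $1-\delta_0$, then RESEED is $(\varepsilon,\delta+\delta_0)$-certified.*

Inequality (6) assumes only smoothness. An operator can compute $\kappa(\theta)$ from the log and release only when it is at most $\kappa$. Any behavior that is unlikely under retraining, such as a working backdoor, is then unlikely to be released.

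For $m$ deletions in one pass over $n=\tau B$ samples, $\Delta=\eta\tau Gm/n$. With the other parameters fixed, (5) allows $m$ of order $n/\sqrt p$ in general. Under Frobenius bounds it allows order $n/p^{1/4}$, as Newton updates do for convex models.

### 5.3. Bounds on the Condition Number

**Proposition 5.3.** *Part (a) holds for every $E$, and parts (b) and (c) hold for $E=\mathbb R^p$.*

*(a) If $\|P_t\|\le\gamma$ for all $t$, then $\|\mathcal G\|\le\sum_{j<\tau}\gamma^j$.*

*(b) Let $P_t=I-\eta H_t$, where $H_0,\dots,H_\tau$ are symmetric and $\eta H_t\preceq I/2$. If $H_t^2+(H_{t+1}-H_t)/\eta\succeq\nu^2I$ for all $t<\tau$, where $\nu\geq0$, then $\|\mathcal G\|\le\min\{1/(\eta\nu),\sqrt2\,\tau\}$.*

*(c) If $(P_t)$ is a stationary ergodic sequence of invertible matrices with $\log\|P_t^{\pm1}\|$ integrable, then $\|\mathcal G\|\le e^{o(\tau)}$ almost surely.*

By (a), $\kappa(\theta)\le L/\nu$ for $\nu$-strongly convex losses with $\eta L\le1$. So $\kappa$ extends the classical condition number. Part (b) allows curvature of either sign, because the Hessian enters through its square. Part (c) says that positive Lyapunov exponents alone never force exponential growth of $\kappa$.

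We next replace strong convexity by a generic condition. A function is *Morse–Smale* if its critical points are nondegenerate and the stable and unstable manifolds of its gradient flow meet transversally. This is the standard genericity condition for gradient systems (Smale, 1961). It allows any number of saddles and local minima.

**Theorem 5.4** (Generic landscapes). *Let $E=\mathbb R^p$ and $L_t=\frac{\lambda_{\rm reg}}2\|\theta\|^2+\ell_t$ with $\lambda_{\rm reg}>0$. Suppose that the $\ell_t$ are i.i.d. with uniformly bounded derivatives of orders one to four, and that $\bar L=\mathbb EL_t$ is Morse–Smale. There are $C,c>0$, independent of $\eta$, $\tau$ and $\theta_0$, such that SGD with $\eta\le c$ satisfies*
$$\eta\|\mathcal G\|\le C(2+\|\theta_0\|)^C$$
*with probability at least $1-C\tau e^{-c/\eta}$ over the batches.*

*The same holds after adding or removing samples with $(1+\rho)\Delta\le c$, provided that the derivative bounds are kept and the change at each step is independent of later batches.*

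A Gaussian seed then gives $\kappa=\operatorname{polylog}(1/\delta)$. For example, take $\eta=T^{-1/2}$, $\delta=T^{-10}$ and a single pass. Averaging Theorem 5.2 over the batches certifies $\tilde\Omega(\varepsilon\sqrt T)$ deletions. Each request replays $\tilde O(\sqrt T)$ steps, and the release noise is at most $T^{-10}$. The constants depend on the landscape.

### 5.4. Necessity of the Condition Number

Call a method *trajectory-based* if it accesses the step-$t$ losses only within distance one of $\theta_t$. Its computation and storage are unlimited. LMCleaner, HFR and our propagation mode are of this kind.

**Theorem 5.5** (Converse). *Let $E=\mathbb R^p$, and let $H_0,\dots,H_{\tau-1}$ be any symmetric matrices with $\eta\|H_t\|\le3$. Put $P_t=I-\eta H_t$, and suppose that $M:=\|\mathcal G\|^{1/2}\tau^{-1/4}\ge1$. There are two smooth SGD problems with seed $\mathcal N(0,I)$ and the following properties.*

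1. *With probability at least $0.99$, their Jacobians along the run are within $1/M$ of a contiguous segment of $(P_t)$, followed by $\lceil32/\eta\rceil$ identity matrices.*
2. *The forget set is one sample with a linear loss and $\Delta=20/M$.*
3. *For every $\sigma\le1$, no trajectory-based method is $(1,0.1)$-certified on both problems.*

Thus deletions smaller than an inverse polynomial in $\kappa$ can be certified. Deletions larger than another inverse polynomial cannot be certified on a nearby segment of the same Hessian sequence.

## 6. Comparison and Case Study

### 6.1. Comparison of Guarantees

*Table 1.* Certificates for noise-free training with $T$ steps. Smoothness constants are suppressed in the $O(\cdot)$ terms.

| Method | Condition on the dynamics | Distance masked by noise |
|---|---|---|
| LMCleaner | contraction factor $\gamma<1$ | $O(\eta\Delta^2/(1-\gamma)+\gamma^K\Delta)$ |
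| HFR | none | $O(\eta Gm\,(1+\eta L)^T)$ |
| Rewind-to-Delete | none | $\frac{2Gm}{nL}\big((1+\eta L)^T-(1+\eta L)^K\big)$ |
| RESEED, full propagation | condition number $\le\kappa$, and (5) | $O(\kappa^4\Delta^2)$ |
| RESEED, replay | condition number $\le\kappa$, and (5) | $O(\kappa\Delta e^{-\eta LK/(16\kappa)})$ |

### 6.2. A Landscape with Saddles of Every Index

Periodic regularizers are used to push weights toward a quantization grid (Naumov et al., 2018). They give an example with explicit constants.

**Proposition 6.1.** *Let $E=\mathbb R^p$ and $L_t(\theta)=\sum_i\cos\theta_i+\ell_t(\theta)$, where $\ell_t$ is any $C^2$ function with $\|\nabla\ell_t\|_\infty\le1/4$ and $\|\nabla^2\ell_t\|\le1/4$. Let $\eta\le1/2$ and $h=5\eta/4$. Then $\kappa(\theta)\le5$ for every seed, horizon and dimension.*

Take $\theta_0\sim\mathcal N(0,I)$. Let the only data term be a deleted linear loss that shifts each coordinate by $\Delta/\sqrt p$ at step $0$. Each coordinate is pushed across the maximum at zero with probability of order $\Delta/\sqrt p$, and it then converges to a different minimum.

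For $p=\Delta^{-3}$, about $\Delta^{-1/2}$ weights change in this way. The limiting distance between same-seed runs therefore diverges as $\Delta\to0$. However, $d=\sqrt p$ is valid here, so Theorem 5.2 certifies replay with $\varepsilon=\tilde O(\Delta^{1/4})$ and exponentially small noise.

## 7. Conclusion

Exploding influence does not by itself prevent certified unlearning, because the random initialization can absorb it. The relevant quantity is the condition number of the linearized training run. It controls both the release noise and the truncation window, and it is bounded independently of the training time on generic landscapes.

## A. Detailed Theoretical Analysis

### A.1. Notation and setup

In this appendix $C$ denotes absolute constants. Put
$$\Gamma=\kappa/h\ge1,\qquad\alpha=\frac1{16\Gamma},\qquad\omega=\rho\kappa^3\Delta.$$
Sequences carry the $\ell^2$ norm, and $y_\tau=0$. We have $(\mathcal L^\top y)_t=y_{t-1}-P_t^\top y_t$ for $t\ge1$, and $(\mathcal L^\top y)_0$ is the projection of $-P_0^\top y_0$ onto $E$. Time-zero components of $g$ below are likewise projected onto $E$.

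Let $\Pi=I-\mathcal G\mathcal L$ be the projector onto $\ker\mathcal L$. For data $(b,g)$, the system
$$\mathcal Lw=b,\qquad w-\mathcal L^\top y=g \tag{8}$$
has a unique solution, and $w=\mathcal Gb+\Pi g$. Write $u_t=(w_t,y_t/\Gamma)$ and $\beta_t=\|b_t\|+\|g_t\|/\Gamma$, with $b_\tau=0$. The *size* of the data is $|\beta|=\sum_t\beta_t$.

### A.2. Exponential decay

**Lemma A.1.** *Suppose that $\|P_t-I\|\le h$, $h\tau\ge1$ and $\|\mathcal G\|\le\Gamma$. Then the solution of (8) satisfies*
$$\|u_j\|\le C\kappa\sum_te^{-\alpha|t-j|}\beta_t\qquad\text{for all }j. \tag{9}$$
*There is an absolute $c_0>0$ such that (9) also holds for any matrices $\tilde P_t$ with $\sum_t\|\tilde P_t-P_t\|\le c_0/\kappa$.*

*Proof.* The smallest squared term of a sequence $x_0,\dots,x_\tau$ is at most $h\|x\|^2$. Hence
$$\max_t\|x_t\|^2\le h\|x\|^2+\sum_t(\|x_t\|+\|x_{t+1}\|)\,\|x_{t+1}-x_t\|. \tag{10}$$
For $x=\mathcal Gb$, we have $\|x_{t+1}-x_t\|\le h\|x_t\|+\|b_t\|$. So (10) gives $\max_t\|x_t\|^2\le5\kappa\Gamma\|b\|^2$. By duality,
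$$\|\mathcal G^\top g\|\le\sqrt{5\kappa\Gamma}\,\textstyle\sum_t\|g_t\|. \tag{11}$$

We now use exponential weights, following Combes & Thomas (1973). Fix $j$, put $q_t=e^{-\alpha|t-j|}$, and let a bar denote multiplication by $q_t$. Then
$$\mathcal L\bar w=\bar b+e,\qquad\mathcal L^\top\bar y=\bar w-\bar g+e',$$
where $e_t=(q_{t+1}-q_t)w_{t+1}$, $e'_t=(q_{t-1}-q_t)y_{t-1}$ and $e'_0=0$. Thus $\|e_t\|\le\|\bar w_{t+1}\|/(8\Gamma)$ and $\|e'_t\|\le\|\bar y_{t-1}\|/(8\Gamma)$.

Put $X=\|\bar w\|$, $Y=\|\bar y\|/\Gamma$, $N=\max_t\|\bar u_t\|$ and $Z=\sum_tq_t\beta_t$. Since $\bar y=\mathcal G^\top(\bar w-\bar g+e')$, inequality (11) gives
$$Y\le X+\sqrt{5\kappa\Gamma}\,Z+Y/8.$$
Also,
$$X^2=\langle\bar b+e,\bar y\rangle+\langle\bar w,\bar g-e'\rangle\le\Gamma NZ+XY/4.$$
Together these yield $X^2+Y^2\le C\Gamma(NZ+\kappa Z^2)$.

Because $1/\Gamma\le h$, the weighted equations imply
$$\|\bar u_{t+1}-\bar u_t\|\le Ch(\|\bar u_t\|+\|\bar u_{t+1}\|)+q_t\beta_t+q_{t+1}\beta_{t+1}.$$
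By (10), $N^2\le Ch(X^2+Y^2)+CNZ\le C\kappa NZ+C\kappa^2Z^2$. Hence $N\le C\kappa Z$, which gives (9).

Finally, a solution for $\tilde P$ solves the original system with $\beta_t$ increased by at most $2\|\tilde P_t-P_t\|\|u_t\|$. So $N\le C\kappa Z+2Cc_0N$, and the last term is absorbed when $c_0$ is small. ∎

### A.3. A flow on training runs

For real $\lambda$, let $F^\lambda_t=F_t-\lambda f_t$. For an arbitrary path $x=(x_0,\dots,x_\tau)$ with $x_0\in\bar\theta+E$, define the defect
$$\Phi_\lambda(x)_t=x_{t+1}-F_t^\lambda(x_t).$$
Its derivative in $x$ is the operator $\mathcal L$ built from $P_t=DF^\lambda_t(x_t)$. Consider
$$\frac{dx}{d\lambda}=w(x,\lambda):=-\mathcal G\,\big(f_t(x_t)\big)_t. \tag{12}$$
The field $w$ is $C^2$, and it solves (8) with $b=-f$ and $g=0$. The defect is constant along solutions, since its derivative is $\mathcal Lw+f=0$.

So, if $x(0)$ is the logged run with seed $a$, then $x(\lambda)$ is an exact run of $F^\lambda$. Call its seed $\mathcal T_\lambda a$. In particular, $x(1)$ is a retraining run. Dots denote derivatives along (12).

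**Lemma A.2.** *There is an absolute $c_1>0$ such that, if $\kappa(\theta)\le\kappa$, the solution exists for $|\lambda|\le c_1/\omega$. On this interval, (9) holds and*
$$\max_t\|w_t\|\le C\kappa\Delta,\qquad\max_t\|\dot w_t\|\le C\kappa\omega\Delta.$$

*Proof.* Put $h_t=h+|\lambda|\rho\Delta_t$, so that $[D^2F_t^\lambda]\le h_t\rho$ and $[D^3F_t^\lambda]\le h_t\rho^2$. Suppose for now that $|\lambda|\rho\Delta\le1$ and $\sum_t\|P_t(\lambda)-P_t(0)\|\le c_0/\kappa$. Lemma A.1 then gives, for any data,
$$\max_t\|u_t\|\le C\kappa|\beta|,\qquad\sum_th_t\|u_t\|\le C\kappa^2|\beta|. \tag{13}$$
The data of (12) have size at most $\Delta$. Since
$$\dot P_t=D^2F^\lambda_t[w_t,\cdot]-Df_t,$$
we obtain $\sum_t\|\dot P_t\|\le C\rho\kappa^2\Delta=C\omega/\kappa$. By continuity, both provisional conditions persist for $|\lambda|\le c_1/\omega$ when $c_1$ is small. The field stays bounded, so the solution exists on this interval.

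Differentiating (8) shows that $(\dot w,\dot y)$ solves the same system with data
$$\big(\dot b_t+\dot P_tw_t,\ \ \dot g_t-\dot P_t^\top y_t\big). \tag{14}$$
The terms containing $\dot P_t$ have size at most $C\omega|\beta|$. For (12), $\dot b_t=-Df_t\,w_t$ has size at most $C\rho\kappa\Delta^2\le C\omega\Delta$. So (13) applies to $\dot u$ with $|\beta|\le C\omega\Delta$. ∎

### A.4. The Jacobian of the seed map

**Lemma A.3.** *On the open set where it is defined, $\mathcal T_\lambda$ is injective and $C^1$, and*
$$\log\det D\mathcal T_\lambda(a)=\int_0^\lambda\operatorname{div}_xw\,d\lambda'.$$
*Along the solutions of Lemma A.2, $\big|\frac d{d\lambda}\operatorname{div}_xw\big|\le Cd\omega^2$.*

*Proof.* **Step 1: Determinant.** The flow $\varphi_\lambda$ of (12) is injective, and a run of $F^\lambda$ is determined by its seed. So $\mathcal T_\lambda$ is injective.

The map $\Psi_\lambda(x)=(x_0-\bar\theta,\Phi_\lambda(x))$ is a diffeomorphism with a unit triangular Jacobian. Since the flow preserves defects, $\Psi_\lambda\circ\varphi_\lambda\circ\Psi_0^{-1}$ has the form $(a,\xi)\mapsto(\mathcal S(a,\xi),\xi)$, with $\mathcal S(a,0)=\mathcal T_\lambda a$. Hence $\det D\mathcal T_\lambda=\det D\varphi_\lambda$, and Liouville's formula gives the identity.

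**Step 2: Divergence.** Let $Q_t$ be the Hessian of $\langle y_t,F^\lambda_t(\cdot)\rangle$ at $x_t$, with $y_t$ held fixed. Differentiate (8) in a direction $z$ of path space. By symmetry of $D^2F^\lambda_t$, the derivative solves (8) with data $(\dot P_tz_t,\,-Q_tz_t)$. Therefore
$$\operatorname{div}_xw=\sum_{t<\tau}\Big(\operatorname{tr}(\mathcal G_{tt}\dot P_t)-\operatorname{tr}(\Pi_{tt}Q_t)\Big). \tag{15}$$
Here $\mathcal G_{tt}$ is the block taking $b_t$ to $w_t$, and $\Pi_{tt}$ is the block taking $g_t$ to $w_t$.

**Step 3: Diagonal blocks.** If $b$ vanishes before time $t$, then $w_t=P_{t-1}\cdots P_0w_0$ with $w_0\in E$. So each of $\mathcal G_{tt}$ and $\Pi_{tt}$ is a product of differentiable $p\times k$ and $k\times p$ matrices. These blocks and their derivatives have rank at most $2k$. Applying (13) and (14) to constant data supported at time $t$ gives
$$\|\mathcal G_{tt}\|+\Gamma\|\Pi_{tt}\|\le C\kappa,\qquad\|\dot{\mathcal G}_{tt}\|+\Gamma\|\dot\Pi_{tt}\|\le C\kappa\omega.$$

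**Step 4: Remaining factors.** Assumption 3.2 and (13) give
$$\sum_t\Big(\|\dot P_t\|_{(2k)}+\Gamma^{-1}\|Q_t\|_{(2k)}\Big)\le Cd\omega/\kappa.$$
Next,
$$\ddot P_t=D^2F_t^\lambda[\dot w_t,\cdot]+D^3F_t^\lambda[w_t,w_t,\cdot]-2D^2f_t[w_t,\cdot],$$
$$\dot Q_t=\langle\dot y_t,D^2F_t^\lambda\rangle+\langle y_t,D^3F_t^\lambda[w_t,\cdot,\cdot]\rangle-\langle y_t,D^2f_t\rangle.$$
It follows that
$$\sum_t\Big(\|\ddot P_t\|_{(2k)}+\Gamma^{-1}\|\dot Q_t\|_{(2k)}\Big)\le Cd\sum_t\big(\rho h_t\|\dot u_t\|+\rho^2h_t\|u_t\|^2+\rho^2\Delta_t\|u_t\|\big)\le\frac{Cd\omega^2}\kappa.$$
Differentiate (15), and use $|\operatorname{tr}(XY)|\le\|X\|\,\|Y\|_{(2k)}$ for $X$ of rank at most $2k$. This gives the bound $Cd\omega^2$. ∎

### A.5. Proof of Theorem 5.1

**Step 1: Log-likelihood ratio.** Let $A_0$ be the set of seeds with $\kappa(\theta)\le\kappa$ and $\|a\|\le s(\sqrt k+\chi)$. The norm condition fails with probability at most $e^{-\chi^2/2}=\delta/5$. For $a\in A_0$ and $|\lambda|\le c_1/\omega$, define
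$$R_\lambda(a)=\log\det D\mathcal T_\lambda(a)-\frac{\|\mathcal T_\lambda a\|^2-\|a\|^2}{2s^2}.$$
By change of variables,
$$\int_{A'}e^{R_\lambda}\,d\pi=\pi(\mathcal T_\lambda A')\le1\qquad(A'\subseteq A_0). \tag{16}$$

Lemma A.2 and $\rho s\ge1$ give $\|w_0\|\le Cs\omega$, $\|\dot w_0\|\le Cs\omega^2$ and $\|\mathcal T_\lambda a\|\le s(\sqrt k+\chi+C)$. With Lemma A.3, we obtain
$$|\ddot R_\lambda|\le V:=C_1(d+\sqrt k+\chi^2)\,\omega^2.$$
Take the absolute constant $C_1$ large enough that also $\chi/\sqrt V\le c_1/\omega$.

**Step 2: Extrapolation.** A pointwise bound on $\dot R_0$ would cost a factor $d+\sqrt k$. We obtain its square root by using (16) at deletion weights far outside $[0,1]$. Since $R_\lambda\ge\lambda\dot R_0-V\lambda^2/2$,
$$\int_{A_0}e^{\lambda\dot R_0}\,d\pi\le e^{V\lambda^2/2}.$$
Markov's inequality with $\lambda=\pm\chi/\sqrt V$ shows that
$$A=\{a\in A_0:|\dot R_0(a)|\le\chi\sqrt V\}$$
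satisfies $\pi(A_0\setminus A)\le2\delta/5$.

Condition (5) gives $c_1/\omega\ge1$ and $\chi\sqrt V+V/2\le\varepsilon/2$. So $|R_1|\le\varepsilon/2$ on $A$. With $\mathcal T=\mathcal T_1$, part 1 follows from (16).

**Step 3: Propagation mode.** At $\lambda=0$ we have $w=-\mu$, where $\mu$ solves (2). Taylor's theorem and Lemma A.2 give
$$\|x_\tau(1)-(\theta_\tau-\mu_\tau)\|\le C\kappa\omega\Delta=C\rho\kappa^4\Delta^2.$$

Suppose that $K<\tau$. The window operator has a right inverse of norm at most $\Gamma$: extend the data by zero, apply $\mathcal G$, and restrict. So Lemma A.1 applies to the window.

The restriction of the full solution $(w,y)$ solves the window system with one extra datum, $g_{\tau-K}=y_{\tau-K-1}$. This datum has size at most $C\kappa\Delta$. By (9), the full and window solutions differ at time $\tau$ by at most $C\kappa^2\Delta e^{-\alpha K}$.

**Step 4: Replay mode.** Here $f_t=0$ for $t\ge\tau-K$. So (9) gives $\|w_\tau\|\le C\kappa\Delta e^{-\alpha K}$ for all $\lambda\in[0,1]$. Integrating over $\lambda$ proves part 2. ∎

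### A.6. Proof of Theorem 5.2

We use the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1). Two isotropic Gaussians with standard deviation $r\sqrt{2\log(1.25/\delta')}/\varepsilon'$ and means within distance $r$ are $(\varepsilon',\delta')$-indistinguishable for $\varepsilon'<1$. Our choice of $\sigma$ corresponds to $r=\Delta_{\rm cert}(K)$ and $(\varepsilon',\delta')=(\varepsilon/2,\delta/4)$.

Let $\phi(a)$ and $\phi'(a)$ be the probabilities of $\tilde\theta\in W$ and $\tilde\theta'\in W$ given the seed $a$. On $A$, we have $\phi(a)\le e^{\varepsilon/2}\phi'(\mathcal Ta)+\delta/4$ and $1\le e^{\varepsilon/2+R_1(a)}$. The left side of (6) is therefore at most
$$\frac{3\delta}5+\frac\delta4+e^\varepsilon\int_A\phi'(\mathcal Ta)\,e^{R_1(a)}\,d\pi(a)\le\delta+e^\varepsilon\int\phi'\,d\pi.$$

For (7), exchange $F$ and $F'$ in Sections A.3–A.5. The resulting flow is (12) run backward from $\lambda=1$. It pairs each good retraining run with a logged run.

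The estimates in Steps 3 and 4 use only the bound on $\dot w$ and inequality (9) along the flow line. By the perturbation part of Lemma A.1, (9) holds along the whole line, for both the full system and the window system. So the output computed from the logged run is again within $\Delta_{\rm cert}(K)$ of the retrained endpoint. The same calculation gives (7). ∎

## B. Bounds on the Condition Number

### B.1. Proof of Proposition 5.3

The map $\mathcal G$ has the smallest norm among right inverses of $\mathcal L$.

(a) Solve forward from $w_0=0$ and apply Young's convolution inequality.

(b) Put $z_t=y_{t-1}-y_t$. Then
$$2\langle z_t,H_ty_t\rangle=\langle y_{t-1},H_ty_{t-1}\rangle-\langle y_t,H_ty_t\rangle-\langle z_t,H_tz_t\rangle.$$
Summing shows that the numerator of (3) equals
$$\sum_{t=0}^\tau\langle z_t,(I-\eta H_t)z_t\rangle+\sum_{t<\tau}\big\langle y_t,\big(\eta^2H_t^2+\eta(H_{t+1}-H_t)\big)y_t\big\rangle\ge\tfrac12\|z\|^2+\eta^2\nu^2\|y\|^2.$$
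Since $\|y\|\le\tau\|z\|$, both bounds follow.

(c) We use the Oseledets theorem in the form of Kaimanovich (1989). Almost surely there is a positive definite $\Lambda$ such that $J_t=P_{t-1}\cdots P_0\Lambda^{-t}$ satisfies $\log\|J_t^{\pm1}\|=o(t)$. Note that $P_t=J_{t+1}\Lambda J_t^{-1}$.

For the constant sequence $\Lambda$, solve forward from time $0$ on eigenvalues at most one, and backward from time $\tau$ on the others. This gives a right inverse of norm at most $\tau$. Hence $\|\mathcal G\|\le\tau\max_{t\le\tau}\|J_t\|\max_{t\le\tau}\|J_t^{-1}\|=e^{o(\tau)}$. ∎

### B.2. Proof of Theorem 5.4

Constants now depend on the landscape. Step 2 uses the classical link between transversality and bounded adjoint solutions (Schwarz, 1993).

Write $H_t=\nabla^2L_t(\theta_t)$, with $\|H_t\|\le L$. A *block* is an interval of at most $1/\eta$ steps. For a sequence $e$, let $\|e\|_{\rm blk}$ be the largest sum of $\|e_t\|$ over a block.

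**Step 1: Averaging.** Call a run *$\zeta$-averaging* if, over every block,
$$\Big\|\eta\sum_t(\nabla L_t-\nabla\bar L)(\theta_t)\Big\|\le\zeta,\qquad\Big\|\eta\sum_t\big(H_t-\nabla^2\bar L(\theta_t)\big)\Big\|\le\zeta.$$
The i.i.d. batches contribute bounded martingale differences. Added or removed samples contribute at most $(1+\rho)\Delta$. For fixed $\zeta$, Azuma's inequality in each coordinate and a union bound show that the run is $\zeta$-averaging with probability at least $1-C\tau e^{-c/\eta}$.

**Step 2: Runs in a ball.** Let $\mathcal B$ be the ball of radius $1+G/\lambda_{\rm reg}$, where $G$ bounds $\|\nabla\ell_t\|$. We claim that there are $\zeta,C>0$ such that every $\zeta$-averaging run in $\mathcal B$ with $\eta\le\zeta$ satisfies
$$\max_t\|y_t\|\le C\,\|\mathcal L^\top y\|_{\rm blk}\qquad\text{for all }y. \tag{17}$$

Suppose not. Then there is a sequence of runs with $\zeta,\eta\to0$, and vectors $y$ with $\max_t\|y_t\|=\|y_j\|=1$ and $\|e\|_{\rm blk}\to0$, where $e=\mathcal L^\top y$. Rescale time by $r=\eta(t-j)$.

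We have $y_t-y_{t-1}=\eta H_ty_t-e_t$, so $y$ has variation at most $L+o(1)$ on each block. Summation by parts then lets us replace $H_t$ by $\nabla^2\bar L(\theta_t)$, with error $O(\zeta)$ per block. Both $\theta$ and $y$ are bounded and asymptotically equicontinuous. A subsequence therefore converges locally uniformly, on a closed interval containing $0$, to a solution of
$$\frac{d\theta}{dr}=-\nabla\bar L(\theta),\qquad\frac{dy}{dr}=\nabla^2\bar L(\theta)\,y,\qquad\|y(r)\|\le\|y(0)\|=1.$$

At a finite endpoint of the interval, $y$ would vanish because $y_{-1}=y_\tau=0$. This would force $y\equiv0$. So the interval is $\mathbb R$, and the bounded flow line $\theta$ tends to critical points $\theta_\pm$ as $r\to\pm\infty$.

For every solution of $d\xi/dr=-\nabla^2\bar L(\theta)\xi$, the product $\langle y,\xi\rangle$ is constant. If $\xi(0)$ is tangent to the stable manifold of $\theta_+$, then $\xi(r)\to0$ as $r\to\infty$, so $\langle y(0),\xi(0)\rangle=0$. The same holds for the unstable manifold of $\theta_-$. By transversality, these tangent spaces span $\mathbb R^p$. So $y(0)=0$, a contradiction.

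**Step 3: Initial segment.** Since $\|\theta_t\|\le(1-\eta\lambda_{\rm reg})^t\|\theta_0\|+G/\lambda_{\rm reg}$, the run stays in $\mathcal B$ from some time $t_1\le C\eta^{-1}\log(2+\|\theta_0\|)$ onward.

For $t<t_1$, the recursion $y_t=P_t^{-1}(y_{t-1}-e_t)$ gives
$$\|y_t\|\le e^{2L\eta t_1}(2\eta t_1+1)\,\|e\|_{\rm blk}.$$
Apply (17) to the remaining run, if any, treating $y_{t_1-1}$ as part of the residual. Thus (17) holds for the whole run with a constant $1\le C_*\le C(2+\|\theta_0\|)^C$.

**Step 4: The $\ell^2$ bound.** Apply this estimate to $q_ty_t$, where $q_t=e^{-\eta|t-j|/(4C_*)}$. The weights add at most $\max_t\|q_ty_t\|/(2C_*)$ to the block norm of the residual. Absorbing this term gives $\|y_j\|\le2C_*\sum_tq_t\|e_t\|$. By Young's inequality, $\|y\|\le CC_*^2\|e\|/\eta$, and (3) completes the proof. ∎

### B.3. Proof of Proposition 6.1

Let $\bar H_t=-\operatorname{diag}(\cos\theta_t)$. In one step, a coordinate $x$ moves by $\eta(\sin x-q)$ with $|q|\le1/4$. By Taylor's theorem, the corresponding diagonal entry of $\bar H_t^2+(\bar H_{t+1}-\bar H_t)/\eta$ is at least
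$$\cos^2x+\sin^2x-\tfrac14-\tfrac\eta2\cdot\tfrac{25}{16}\ge\tfrac14.$$
By Proposition 5.3(b), the operator built from $\bar H_t$ has least singular value at least $\eta/2$. Adding $\nabla^2\ell_t$ changes this operator by at most $\eta/4$ in norm. So $\|\mathcal G\|\le4/\eta$ and $\kappa(\theta)\le5$. ∎

## C. Proof of the Converse (Theorem 5.5)

**Step 1: An exact backpropagated gradient.** Let $y$ attain the minimum in (3), scaled so that $\max_t\|y_t\|=\|y_j\|=M$. Its residual $e_t=y_{t-1}-P_ty_t$ satisfies $\|e\|\le M\sqrt\tau/\|\mathcal G\|=1/M$.

Let $[t_1,t_2]$ be the maximal interval containing $j$ on which $\|y_t\|\ge1$. Then $\|y_{t_1-1}\|<1$. Also $1\le\|y_{t_2}\|\le5$, because $y_{t_2}=P_{t_2+1}y_{t_2+1}+e_{t_2+1}$.

For each $t$ in this interval, a scaled reflection gives a symmetric matrix $N_t$ with $N_ty_t=e_t$ and $\|N_t\|\le1/M$. So $\tilde P_t=P_t+N_t$ satisfies $y_{t-1}=\tilde P_ty_t$ exactly.

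**Step 2: The two problems.** Start at step $t_1$ from $\mathcal N(0,I)$, and use the quadratic losses whose updates are $\theta\mapsto\tilde P_t\theta$. The deleted sample has a linear loss that adds $20y_j/M^2$ at step $j$. Its impulse is $\Delta=20/M$.

The quantity $\langle y_{t-1},\theta_t\rangle$ is conserved, except that the deleted sample increases it by $20$. Let $X(\theta)=\langle y_{t_2},\theta\rangle$. After step $t_2$, $X$ is Gaussian with variance at most one. Its mean is $20$ in the logged run and $0$ under retraining.

Append $\lceil32/\eta\rceil$ further steps. Their loss is zero in the first problem and $\psi(X(\theta))$ in the second. Here $\psi$ is a fixed smooth function with $\psi=0$ on $[10,\infty)$ and $\psi'=1$ on $(-\infty,5]$.

**Step 3: Contradiction.** With probability at least $0.998$, the logged run has $X\ge17$. Then $X\ge12$ on the unit ball around every appended iterate, so the two problems agree wherever the method can look. This proves part 1, and it shows that the two output laws are within total variation $0.002$.

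Let $W=\{X<-16\}$. The release noise adds variance at most $25$ to $X$. In the second problem, retraining lowers $X$ by at least $32$ whenever it starts at most $5$. So the retrained release lies in $W$ with probability at most $0.002$ in the first problem and at least $0.998$ in the second.

Certification would bound both $\Pr_1[\tilde\theta\in W]$ and $\Pr_2[\tilde\theta\notin W]$ by $0.002e+0.1$. But their sum is at least $0.998$. ∎

## D. Limitations and Future Work

First, this work is theoretical. We have not measured $\kappa$ on neural networks, and it is exponentially large for runs that strongly contract a direction and later expand it. The constants in Theorem 5.4 come from compactness and may depend badly on the dimension.

Second, the window saves computation only when $\kappa/h\ll\tau$. Exactly flat directions make $\kappa/h$ of order $\tau$. Propagation is then still covered by the certificate, but it is fast only with precomputation.

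Third, the seed and the log must remain secret. Fine-tuning from a public checkpoint therefore needs a random perturbation at the start. Each release is certified separately, and requests must not depend on the seed.

Finally, we use bounded derivatives of the loss up to order four, and we have not optimized the powers of $\kappa$. Whether the dimension factor in (5) can be removed under Frobenius bounds remains open.
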